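\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\renewcommand{\H}{\mathcal H}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\eps}{\varepsilon}

\title{Fractional Volterra Sweeping Processes: Blow-up under Linear Growth and the Critical Exponent in Dimension at Least Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jourani, Narv\'aez and Vilches proved that Volterra sweeping processes with prox-regular moving sets and set-valued perturbations of linear growth have global solutions under either of two compactness conditions. They asked which of their arguments survive for operators of Caputo type. We show that their theorem becomes false when the time derivative is replaced by a Caputo derivative of any order $\alpha\in(0,1)$, and we find the growth for which it remains true. In a separable Hilbert space of dimension at least three, under their structural assumptions with moduli bounded in time, growth of order $p\ge0$ guarantees global existence if and only if $p\le(3\alpha-1)/(2\alpha)$. Above this exponent, blow-up in finite time occurs for a fixed, smooth, uniformly prox-regular subset of $\R^3$ and a continuous single-valued perturbation that is globally Lipschitz in the state. For $\alpha<1/3$, a bounded continuous force depending only on time suffices. For convex moving sets, linear growth remains sufficient at every order. The example is a surface built over a snowflake curve, and the converse rests on a new a priori estimate for the normal reaction.
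\end{abstract}

\section{Introduction}

The sweeping process of Moreau \cite{Mo} describes a point of a Hilbert space $\H$ that must stay in a moving closed set and is pushed, when necessary, along the inward normal. Its existence theory rests on one estimate: the reaction never exceeds the speed of the set plus the size of the applied force. The curvature of the set does not enter this bound, so perturbations of linear growth give global solutions for prox-regular sets just as they do for convex ones. In this paper, we determine what happens to this principle for the system
\begin{equation}\label{P}
\left\{\begin{aligned}
D^\alpha x(t)&\in-N(C(t);x(t))+f_1(t,x(t))+\int_0^tf_2(t,s,x(s))\,ds+F(t,x(t))\quad\text{a.e. }t\in I,\\
x(0)&=x_0\in C(0),
\end{aligned}\right.
\end{equation}
where $I=[0,T]$ and $D^\alpha$ is the Caputo derivative of order $\alpha\in(0,1)$. The sets $C(t)$ are uniformly prox-regular and move in a Lipschitz way, $f_1$ and $f_2$ are locally Lipschitz in the state, and $F$ is upper semicontinuous with convex values.

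For $\alpha=1$, integral perturbations were studied by Colombo and Kozaily \cite{CK}, by Bouach, Haddad and Thibault \cite{BHT}, and by Vilches \cite{Vi}. Haddad, Gaouir and Thibault \cite{HGT} added a Lipschitz set-valued term. For upper semicontinuous $F$ of linear growth, P\'erez-Aros, Torres-Valdebenito and Vilches \cite{PTV} proved existence when the sets are ball-compact, and Jourani, Narv\'aez and Vilches \cite{JNV} did so under a measure-of-noncompactness condition on $F$. In \cite[Section~8]{JNV}, the latter authors ask when their a priori estimates and compactness arguments persist if the memory is carried by an operator of Caputo type. We take this operator to be the leading term, as in \eqref{P}.

For convex constraints, related nonlocal problems are treated by Akagi \cite{Ak}, Nakajima \cite{Na}, and Bald\'e, Milisic and Plunder \cite{BMP}. Closest to our setting, Zeng, Bouach and Haddad \cite{ZBH} study fractional sweeping processes with prox-regular sets and single-valued perturbations through a catching-up algorithm. We have not been able to compare their hypotheses with ours in detail. Our example shows, however, that a global existence statement for that problem cannot rest only on continuity, a Lipschitz condition in the state, and linear growth.

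We prove that the compactness alternatives of \cite{JNV} remain sufficient, whereas the a priori estimate fails. Suppose that the perturbations are bounded by $c(1+\|x\|)^p$ with $p\ge0$, and set
\[
p_\alpha:=\frac{3\alpha-1}{2\alpha}<1 .
\]
If $p>p_\alpha$ and $\dim\H\ge3$, then \eqref{P} can have no solution on $I$, even with a fixed smooth set, $f_2=0$ and $F=\{0\}$ (Theorem~\ref{thm:non}). In particular, linear growth is too much for every $\alpha<1$, and boundedness is too much for $\alpha<1/3$. If $p\le p_\alpha$ and the moduli of the data are bounded in time, then \eqref{P} has a solution under either compactness condition (Theorem~\ref{thm:ex}). For convex sets, the same theorem allows $p=1$. The loss is therefore a joint effect of memory and nonconvexity. We know of no earlier example of this blow-up, and of no earlier appearance of $p_\alpha$ or of the order $1/3$ in this problem.

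Both proofs are guided by the same mechanism. A reaction of size $M$ on a boundary of curvature $1/\rho$ creates the time scale $h=(\rho/M)^{1/\alpha}$. A force of size $A$ that changes direction on this scale can raise $M^2$ by about $A^2(\tau/h)^{1-\alpha}$ in time $\tau$. To show that it can do no more, we test the inclusion with a suitably truncated fractional derivative. To show that this rate is attained, we drive the point along a planar snowflake curve and build above it a surface whose reaction supplies almost all the required force. The surface rises along the curve as in Whitney's example of a function that is not constant on a connected set of critical points \cite{Wh2}. The strategy of prescribing a trajectory and then fitting a semiconvex function to it was used by Fritz \cite{Fr} to disprove energy monotonicity for fractional gradient flows.

Sections~\ref{s:prel} and~\ref{s:ass} fix the notation and the assumptions. Section~\ref{s:lem} contains the auxiliary results, including the a priori estimate. The example is constructed in Section~\ref{s:non}, and existence is proved in Section~\ref{s:ex}. Section~\ref{s:app} applies both results to bounded forces, and Section~\ref{s:con} lists the questions that remain.

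\section{Mathematical preliminaries}\label{s:prel}

Throughout, $\H$ is a real separable Hilbert space with closed unit ball $\B$, and $\H_w$ is the same space with its weak topology. The Hausdorff measure of noncompactness $\beta(A)$ is the infimum of the radii for which $A$ has a finite cover by balls. The letter $K$ denotes a positive constant that may change from line to line.

Let $\rho\in(0,\infty]$. A closed set $S$ is \emph{$\rho$-prox-regular} if every proximal normal $\zeta$ at every $x\in S$ satisfies
\[
\langle\zeta,y-x\rangle\le\frac{\|\zeta\|}{2\rho}\|y-x\|^2\quad\text{for all }y\in S.
\]
The case $\rho=\infty$ is that of convex sets. For prox-regular sets, the proximal and Clarke normal cones coincide and are denoted by $N(S;x)$. The projection onto $S$ is single-valued and $2$-Lipschitz on $\{d_S\le\rho/2\}$, where $d_S$ is the distance function (see \cite{PRT}). If $\zeta_i\in N(S;x_i)$, then
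\begin{equation}\label{hypo}
\langle\zeta_1-\zeta_2,x_1-x_2\rangle\ge-\frac{\|\zeta_1\|+\|\zeta_2\|}{2\rho}\|x_1-x_2\|^2 .
\end{equation}
If $n\in N(S;a)$ is a unit vector and $x=a+\delta n$ with $0\le\delta<\rho$, then
\begin{equation}\label{dist}
\delta-d_S(y)\le\langle n,x-y\rangle+\frac{\|x-y\|^2}{2(\rho-\delta)}\quad\text{for all }y\in\H .
\end{equation}
Indeed, for $\rho<\infty$ the open ball of radius $\rho$ centered at $a+\rho n$ misses $S$. With $r=\rho-\delta$ and $b=y-x-rn$, this gives $d_S(y)\ge\rho-\|b\|\ge\rho-(\|b\|^2+r^2)/(2r)$, which is \eqref{dist}. The convex case follows by letting $\rho\to\infty$.

Fix $\alpha\in(0,1)$ and put
\[
Jv(t):=\frac1{\Gamma(\alpha)}\int_0^t(t-s)^{\alpha-1}v(s)\,ds .
\]
For $x\in C(I;\H)$ and $v\in L^1(I;\H)$, we write $D^\alpha x=v$ if $x=x(0)+Jv$ a.e. For absolutely continuous $x$, this is the usual Caputo derivative. For $t<0$ we always set $x(t)=x(0)$, $v(t)=0$ and $C(t)=C(0)$. Define
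\[
\Delta_sx(t):=x(t)-x(t-s),\qquad\mu(s):=\frac{\alpha\,s^{-1-\alpha}}{\Gamma(1-\alpha)},
\]
\[
D_\eps x(t):=\int_\eps^\infty\Delta_sx(t)\,\mu(s)\,ds,\qquad E_x(t):=\int_0^\infty\|\Delta_sx(t)\|^2\mu(s)\,ds .
\]
The next lemma collects standard facts. Part (ii) is the usual quadratic identity for nonlocal derivatives; see, e.g., \cite{Za}.

\begin{lemma}\label{lem:frac}
Let $x\in C(I;\H)$ and $v\in L^1(I;\H)$.
\begin{enumerate}
\item[(i)] As $\eps\to0$, $JD_\eps x\to x-x(0)$ uniformly. Moreover, $D^\alpha x=v$ if and only if $D_\eps x\to v$ in $L^1$. If $x$ is H\"older continuous with exponent greater than $\alpha$, then $D^\alpha x=D_0x$ is continuous.
\item[(ii)] If $D^\alpha x=v$ and $x(0)=0$, then $\|x\|^2+JE_x=2J\langle x,v\rangle$ a.e. In particular, $JE_x<\infty$ a.e.
\item[(iii)] If $\|v\|\le M$ and $v$ vanishes outside an interval of length $\delta$, then
\[
\|Jv\|\le2M\delta^\alpha,\qquad\|\Delta_sJv\|\le4M\min\{s,\delta\}^\alpha,\qquad E_{Jv}\le K(\alpha)M^2\delta^\alpha .
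\]
\item[(iv)] If $u\ge0$ is bounded and measurable and $u\le a+bJu$ a.e., with constants $a,b\ge0$, then $u\le K(\alpha,b,T)\,a$ a.e.
\end{enumerate}
\end{lemma}

\begin{proof}
On functions that vanish for negative times, both $D_\eps J$ and $JD_\eps$ are the convolution with $\eps^{-1}\mathcal K(\cdot/\eps)$, where $\mathcal K(t)=\frac{\sin\pi\alpha}{\pi t}(t^\alpha-(t-1)_+^\alpha)$ is a probability density on $(0,\infty)$ \cite[\S6.1]{SKM}. This gives (i). For (ii), apply $J$ to
\[
D_\eps\|x\|^2+\int_\eps^\infty\|\Delta_sx\|^2\mu(s)\,ds=2\langle x,D_\eps x\rangle
\]
and use (i) and monotone convergence. For (iii), we have $\|Jv\|\le M\delta^\alpha/\Gamma(1+\alpha)$ and
\begin{equation}\label{js}
\Delta_sJv(t)=\int_0^\infty j_s(u)v(t-u)\,du,\qquad j_s(u):=\frac{u^{\alpha-1}-(u-s)^{\alpha-1}\chi_{\{u>s\}}}{\Gamma(\alpha)},
\end{equation}
where $\int j_s=0$ and $\int|j_s|=2s^\alpha/\Gamma(1+\alpha)\le4s^\alpha$. Part (iv) is the singular Gr\"onwall lemma \cite[Lemma~7.1.1]{He}.
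\end{proof}

We also use three classical results.

\smallskip\noindent\emph{Convergence theorem} (see \cite[Section~1.4]{AC}). Suppose that, for a.e.\ $t$, the map $\Psi(t,\cdot)$ has convex values and a closed graph in $\H\times\H_w$. If $a_n(t)\to a(t)$ and $\xi_n(t)\in\Psi(t,a_n(t))$ a.e., and $\xi_n\to\xi$ weakly$^*$ in $L^\infty(I;\H)$, then $\xi(t)\in\Psi(t,a(t))$ a.e. This applies to $\Psi(t,x)=N(C(t);x)\cap m\B$ when $C(t)$ is $\rho$-prox-regular.

\smallskip\noindent\emph{Snowflake curves} (see \cite{As}). For every $\gamma\in(1/2,1)$, there is $\Sigma\colon[0,\infty)\to\R^2$ with
\begin{equation}\label{snow}
K^{-1}|u-u'|^\gamma\le\|\Sigma(u)-\Sigma(u')\|\le K|u-u'|^\gamma .
\end{equation}
One can take the von Koch curve with four pieces of ratio $4^{-\gamma}$, starting at the origin and extended from $[0,1]$ by $\Sigma(4u)=4^\gamma\Sigma(u)$.

\smallskip\noindent\emph{Whitney--Glaeser extension} \cite{Wh1,Gl}. Let $\{y_j\}\subset\R^2$ be closed and discrete. Suppose that $z_j\in\R$ and $G_j\in\R^2$ satisfy, for all $i,j$,
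\begin{equation}\label{whit}
\|G_i-G_j\|\le K\|y_i-y_j\|,\qquad|z_i-z_j-\langle G_j,y_i-y_j\rangle|\le K\|y_i-y_j\|^2 .
\end{equation}
Then there is $\phi\in C^\infty(\R^2)$ with bounded Hessian such that $\phi(y_j)=z_j$ and $\nabla\phi(y_j)=G_j$. The general theorem gives a Lipschitz gradient. Smoothness holds here because Whitney's extension is $C^\infty$ off the closed set and affine near each of its isolated points.

\section{Technical assumptions}\label{s:ass}

Our assumptions are those of \cite{JNV}, with a general growth exponent $p\ge0$ and with moduli that are bounded in time. Some restriction on the moduli is needed, since $J$ does not map $L^1$ into $L^\infty$.

\begin{description}
\item[$(\H^C)$] The sets $C(t)$ are nonempty, closed and $\rho$-prox-regular, and $|d_{C(t)}(y)-d_{C(s)}(y)|\le L|t-s|$ for all $y\in\H$ and $s,t\in I$.
\item[$(\H^f)$] The maps $f_1$ and $f_2$ are measurable in the time variables. For each $R>0$, they are Lipschitz in the state on $R\B$, with a constant $\ell_R$ independent of time.
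\item[$(\H^F)$] The values of $F$ are nonempty, closed and convex, the map $t\rightrightarrows\operatorname{gph}F(t,\cdot)$ is measurable, and $\operatorname{gph}F(t,\cdot)$ is closed in $\H\times\H_w$ for a.e.\ $t$.
\item[$(\H_p)$] There is $c\ge0$ such that $f_1(t,x)$, $f_2(t,s,x)$ and all elements of $F(t,x)$ have norm at most $c(1+\|x\|)^p$.
\item[$(\H^C_{\rm Comp})$] Every set $C(t)\cap R\B$ is compact.
\item[$(\H^F_{\rm Comp})$] For each $R>0$, there is $k_R\ge0$ such that $\beta(F(t,A))\le k_R\,\beta(A)$ for a.e.\ $t$ and all $A\subset R\B$.
\end{description}
Under $(\H^F)$, the map $F(\cdot,x(\cdot))$ has a measurable selection for every measurable $x$ \cite[Lemma~3.1]{PTV}.

Given a force $w\in L^\infty(I;\H)$, a \emph{solution} of
\begin{equation}\label{Pw}
D^\alpha x(t)\in-N(C(t);x(t))+w(t),\qquad x(0)=x_0,
\end{equation}
is a continuous $x$ with $x(0)=x_0$, $x(t)\in C(t)$ and $D^\alpha x\in L^1$, whose \emph{reaction} $\zeta:=w-D^\alpha x$ lies in $N(C(t);x(t))$ a.e. A solution of \eqref{P} is a solution of \eqref{Pw} with $w(t)=f_1(t,x(t))+\int_0^tf_2(t,s,x(s))\,ds+g(t)$, for a measurable selection $g$ of $F(\cdot,x(\cdot))$. We call a solution \emph{regular} if $D^\alpha x\in L^\infty$. Our existence theorem produces regular solutions, and our example excludes all solutions.

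\section{Preliminary Lemmas}\label{s:lem}

The first two lemmas will be used for the example. We begin with uniqueness.

\begin{lemma}\label{lem:uniq}
Assume $(\H^C)$, $(\H^f)$ and $(\H_p)$, with $f_2=0$ and $F=\{0\}$. If \eqref{P} has a regular solution $x$, then it has no other solution.
\end{lemma}

\begin{proof}
We may take $\rho<\infty$. Let $\tilde x$ be a solution with reaction $\tilde\zeta$, and put $z=\tilde x-x$. Where $\tilde\zeta(t)\ne0$, apply \eqref{dist} with $\delta=0$, $n=\tilde\zeta(t)/\|\tilde\zeta(t)\|$ and $y=\tilde x(t-s)$:
\[
-\langle n,\Delta_s\tilde x(t)\rangle\le L\min\{s,T\}+\|\Delta_s\tilde x(t)\|^2/(2\rho).
\]
Integrate against $\mu$ on $(\eps,\infty)$, and let $\eps\to0$ along a sequence for which $D_\eps\tilde x$ converges a.e. The force along $\tilde x$ and the function $E_x$ are bounded, so
\[
\|\tilde\zeta\|\le K+E_{\tilde x}/(2\rho)\le K+E_z/\rho\quad\text{a.e.}
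\]
Let $[0,T']$ be the largest initial interval on which $\|z\|\le\rho$. On this interval, \eqref{hypo} gives $2\langle z,D^\alpha z\rangle\le K\|z\|^2+E_z$. By Lemma~\ref{lem:frac}(ii), $\|z\|^2\le KJ\|z\|^2$. Hence $z=0$ on $[0,T']$, and $T'=T$.
\end{proof}

The next lemma says that $E_y/2$ behaves along a sufficiently rough curve like a function with gradient $D^\alpha y$.

\begin{lemma}\label{lem:jet}
Let $\alpha<\gamma<(1+\alpha)/2$. Let $y$ be $\gamma$-H\"older on $[0,t]$ with constant $\Lambda$, and let $t'=t-\theta\in[0,t)$. Then, with $K=K(\alpha,\gamma)$,
\begin{align*}
\|D^\alpha y(t)-D^\alpha y(t')\|&\le K\Lambda\theta^{\gamma-\alpha},\\
|E_y(t)-E_y(t')-2\langle D^\alpha y(t'),y(t)-y(t')\rangle|&\le K\Lambda^2\theta^{2\gamma-\alpha}.
\end{align*}
\end{lemma}

\begin{proof}
The first bound follows by integrating $\|\Delta_sy(t)-\Delta_sy(t')\|\le2\Lambda\min\{s,\theta\}^\gamma$ against $\mu$.

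For the second, put $a_s=\Delta_sy(t')$ and $b=y(t)-y(t')$, so that $\Delta_{s+\theta}y(t)=a_s+b$. Discard the range $s<2\theta$ in $E_y(t)$, and the range $s<\theta$ in $E_y(t')$ and $D^\alpha y(t')$. Since $\gamma>\alpha$, this costs at most $K\Lambda^2\theta^{2\gamma-\alpha}$. What remains equals
\[
\int_\theta^\infty\|a_s+b\|^2\bigl(\mu(s+\theta)-\mu(s)\bigr)\,ds+\|b\|^2\int_\theta^\infty\mu(s)\,ds .
\]
Here $\|b\|\le\Lambda\theta^\gamma$, $\|a_s+b\|\le\Lambda(2s)^\gamma$ and $|\mu(s+\theta)-\mu(s)|\le K\theta s^{-2-\alpha}$. Since $2\gamma<1+\alpha$, both terms are at most $K\Lambda^2\theta^{2\gamma-\alpha}$ in absolute value.
\end{proof}

We turn to the tools for existence. The following continuation result is a local, fractional form of the reduction technique of Haddad, Jourani and Thibault \cite{HJT}.

\begin{lemma}\label{lem:cont}
Assume $(\H^C)$ and let $A,M\ge0$. There is $\delta>0$ with the following property. If $\|w\|\le A$, $0\le t_0<t_1\le T$ and $t_1-t_0\le\delta$, then every solution $x$ of \eqref{Pw} on $[0,t_0]$ with $\|D^\alpha x\|\le M$ extends to a regular solution on $[0,t_1]$.
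\end{lemma}

\begin{proof}
We may take $\rho<\infty$. For $m>0$, let $\mathcal V$ be the set of measurable $v$ that equal $D^\alpha x$ on $[0,t_0]$ and satisfy $\|v\|\le m+A$ on $(t_0,t_1]$. If $v\in\mathcal V$ and $z=x_0+Jv$, then Lemma~\ref{lem:frac}(iii) gives
\[
E_z\le K\bigl(M^2T^\alpha+(m+A)^2\delta^\alpha\bigr),\qquad d_{C(t)}(z(t))\le L\delta+4(M+m+A)\delta^\alpha .
\]
Choose first $m$ large and then $\delta$ small, so that all such $z$ satisfy
\begin{equation}\label{choice}
A+L\int_0^\infty\min\{s,T\}\mu(s)\,ds+\frac{E_z(t)}\rho\le m,\qquad d_{C(t)}(z(t))\le\frac\rho2 .
\end{equation}
For $\lambda\in(0,1)$, consider on $(t_0,t_1]$ the equation
\[
D^\alpha x_\lambda=w-m\,n_\lambda,\qquad n_\lambda(t):=\frac{x_\lambda(t)-\operatorname{Proj}_{C(t)}x_\lambda(t)}{\max\{\lambda,d_{C(t)}(x_\lambda(t))\}} .
\]
The last expression has norm at most one and is Lipschitz in the state on $\{d_{C(t)}\le\rho/2\}$. Picard iteration in $\mathcal V$ therefore yields a solution $x_\lambda$ extending $x$.

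We claim that $\varphi(t):=(d_{C(t)}(x_\lambda(t))-\lambda)_+$ vanishes. If $\varphi(t)=0$, then $D_\eps\varphi(t)\le0$. If $\varphi(t)>0$, then $\|n_\lambda(t)\|=1$, and \eqref{dist} gives
\[
\Delta_s\varphi(t)\le L\min\{s,T\}+\langle n_\lambda(t),\Delta_sx_\lambda(t)\rangle+\|\Delta_sx_\lambda(t)\|^2/\rho .
\]
At such times $\langle n_\lambda,D^\alpha x_\lambda\rangle\le A-m$. By \eqref{choice}, in both cases $D_\eps\varphi\le\|D_\eps x_\lambda-D^\alpha x_\lambda\|$. Applying $J$ and Lemma~\ref{lem:frac}(i) proves the claim.

Thus $n_\lambda(t)$ is a normal of length at most one at a point within distance $\lambda$ of $x_\lambda(t)$. By \eqref{hypo} and Lemma~\ref{lem:frac}(ii),
\[
\|x_\lambda-x_{\lambda'}\|^2\le K(\lambda+\lambda')+KJ\|x_\lambda-x_{\lambda'}\|^2 .
\]
Hence $x_\lambda$ converges uniformly as $\lambda\to0$, and the limit lies in $C(t)$. Along a sequence, $n_\lambda$ converges weakly$^*$. The convergence theorem shows that the limit of $x_\lambda$ is a regular solution.
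\end{proof}

The next result replaces the a priori estimate of \cite[Section~4]{JNV}.

\begin{proposition}\label{prop:est}
Assume $(\H^C)$. Let $x$ be a regular solution of \eqref{Pw} on $[0,t_1]$, let $0\le t_0<t_1$, and suppose that $\|w\|\le A$ on $[t_0,t_1]$. Put $\tau=t_1-t_0$ and $M_i=\|D^\alpha x\|_{L^\infty(0,t_i)}$, with $M_0=0$ if $t_0=0$. Then, with $K=K(\alpha)$,
\begin{equation}\label{est}
M_1^2\le M_0^2+K\Bigl(A^2+LM_1\tau^{1-\alpha}+A^2\tau^{1-\alpha}(M_1/\rho)^{\frac{1-\alpha}\alpha}\Bigr).
\end{equation}
\end{proposition}

\begin{proof}
Write $v=D^\alpha x=w-\zeta$. We may assume $M_1>\max\{A,M_0\}$. Then $\|\zeta\|\le2M_1$ on $[t_0,t_1]$, and $M_1$ is the essential supremum of $\|v\|$ on that interval.

\medskip\noindent\emph{Step 1: A truncated derivative.}
Let $k(s)=(s^{-\alpha}-s^{-\alpha/2})_+/\Gamma(1-\alpha)$ and
\[
\Phi(u):=Jk(u)=\frac{\sin\pi\alpha}\pi\int_0^1(1-\theta)^{\alpha-1}\theta^{-\alpha}\bigl(1-(\theta u)^{\alpha/2}\bigr)_+\,d\theta .
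\]
This function is absolutely continuous and decreases from $1$ to $0$. Thus $P:=-\Phi'$ is a probability density on $(0,\infty)$, and
\begin{equation}\label{Plow}
P(u)=\frac{\alpha\sin\pi\alpha}{2\pi}\,u^{\frac\alpha2-1}\int_0^{\min\{1,1/u\}}(1-\theta)^{\alpha-1}\theta^{-\frac\alpha2}\,d\theta\ \ge\ K^{-1}\min\{u^{\frac\alpha2-1},u^{\alpha-2}\}.
\end{equation}
In particular, $\Phi(u)\ge K^{-1}u^{\alpha-1}$ for $u\ge1$. For $h>0$, put $k_h=h^{-\alpha}k(\cdot/h)$, $P_h=h^{-1}P(\cdot/h)$ and
\[
\nu_h(s):=-k_h'(s)=\mu(s)\bigl(1-\tfrac12(s/h)^{\alpha/2}\bigr)\chi_{(0,h)}(s),\qquad0\le\nu_h\le\mu .
\]
We claim that, in $L^1(0,t_1)$,
\begin{equation}\label{B}
\lim_{\eps\to0}\int_\eps^h\Delta_sx\;\nu_h(s)\,ds=v-P_h*v=:b .
\end{equation}
By Lemma~\ref{lem:frac}(iii), the difference between this integral and $D_\eps x$ converges uniformly, so the limit exists. The integral is the derivative of $\min\{k_h,k_h(\eps)\}*(x-x_0)$. Hence the limit is the derivative of $k_h*Jv=\Phi(\cdot/h)*v$, which is $b$.

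Set $V(t):=\int_0^\infty\|\Delta_uv(t)\|^2P_h(u)\,du$. Since $P_h$ is a probability density,
\begin{equation}\label{quad}
\|b\|^2\le V,\qquad2\langle v,b\rangle=\|v\|^2-P_h*\|v\|^2+V .
\end{equation}

\medskip\noindent\emph{Step 2: The curvature term.}
We show that
\begin{equation}\label{curv}
\int_0^h\|\Delta_sx(t)\|^2\mu(s)\,ds\le Kh^\alpha V(t).
\end{equation}
The kernel $j_s$ in \eqref{js} has mean zero, so $\Delta_sx(t)=-\int j_s(u)\Delta_uv(t)\,du$. By the Cauchy--Schwarz inequality, the left side of \eqref{curv} is at most
\[
K\int_0^\infty\|\Delta_uv(t)\|^2Q_h(u)\,du,\qquad Q_h(u):=\int_0^h|j_s(u)|\frac{ds}s=h^{\alpha-1}Q_1(u/h).
\]
Now $|j_s(u)|$ is at most $Ksu^{\alpha-2}$ for $s\le u/2$, at most $K(u-s)^{\alpha-1}$ for $u/2<s<u$, and at most $Ku^{\alpha-1}$ for $s\ge u$. Therefore
\[
Q_1(u)\le Ku^{\alpha-1}\bigl(1+\log_+(1/u)\bigr)\quad(u\le2),\qquad Q_1(u)\le Ku^{\alpha-2}\quad(u\ge2).
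\]
By \eqref{Plow}, $Q_1\le KP$. Hence $Q_h\le Kh^\alpha P_h$, which proves \eqref{curv}.

\medskip\noindent\emph{Step 3: Choice of the scale.}
By \eqref{dist},
\[
-\langle\zeta,\Delta_sx\rangle\le\|\zeta\|\bigl(Ls+\|\Delta_sx\|^2/(2\rho)\bigr).
\]
Integrate against $\nu_h$ and use \eqref{B}, \eqref{quad} and \eqref{curv}. For a constant $K_0=K_0(\alpha)$, we obtain a.e.\ on $[t_0,t_1]$
\[
\|v\|^2-P_h*\|v\|^2+V=2\langle w,b\rangle-2\langle\zeta,b\rangle\le2A\sqrt V+KLM_1h^{1-\alpha}+K_0\frac{M_1h^\alpha}\rho V .
\]
Take $h=\min\{\tau,(\rho/(2K_0M_1))^{1/\alpha}\}$. Since $2A\sqrt V-V/2\le2A^2$,
\[
\|v\|^2\le P_h*\|v\|^2+2A^2+KLM_1h^{1-\alpha}.
\]
For $t\le t_1$ and a.e.\ $u>\tau$, we have $\|v(t-u)\|\le M_0$. Thus $P_h*\|v\|^2\le M_1^2-\Phi(\tau/h)(M_1^2-M_0^2)$. Taking the essential supremum over $[t_0,t_1]$ gives
\[
M_1^2-M_0^2\le K(\tau/h)^{1-\alpha}\bigl(A^2+LM_1h^{1-\alpha}\bigr),
\]
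and \eqref{est} follows from the choice of $h$.
\end{proof}

The exponent $p_\alpha$ solves $2p+(1-\alpha)/\alpha=2$, so it is the largest one for which the last term of \eqref{est} can be absorbed.

\begin{corollary}\label{cor:bound}
Assume $(\H^C)$, and suppose that
\begin{equation}\label{adm}
0\le p\le p_\alpha,\qquad\text{or}\qquad\rho=\infty\ \text{ and }\ 0\le p\le1 .
\end{equation}
For each $c'\ge0$, there is $M=M(\alpha,\rho,L,T,c',\|x_0\|)$ with the following property. If $x$ is a regular solution of \eqref{Pw} on $[0,T']\subset I$ and $\|w(t)\|\le c'(1+\max_{[0,t]}\|x\|)^p$ a.e., then $\|D^\alpha x\|\le M$ a.e.
\end{corollary}

\begin{proof}
Let $\tau_0\in(0,1]$ and $0<t_1-t_0\le\tau_0$. With $a=1+\|x_0\|+2T^\alpha M_0$, Lemma~\ref{lem:frac}(iii) gives $1+\|x\|\le a+2\tau_0^\alpha M_1$ on $[0,t_1]$. If $\tau_0^\alpha M_1>a$, we may take $A=3c'(\tau_0^\alpha M_1)^p$ in \eqref{est}. Since $M_1\ge\tau_0^\alpha M_1>1$, condition \eqref{adm} then yields
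\[
M_1^2\le M_0^2+K(\alpha,\rho,L,c')\,(\tau_0^{2\alpha}+\tau_0^{1-\alpha})M_1^2 .
\]
Fix $\tau_0$ so that the last coefficient is at most $1/2$. In every case, $M_1\le\max\{2M_0,\tau_0^{-\alpha}a\}$. At most $\lceil T/\tau_0\rceil$ iterations complete the proof.
\end{proof}

\section{Nonexistence results}\label{s:non}

In this section $\dim\H\ge3$, and we identify $\R^3=\R^2\times\R$ with a subspace of $\H$.

\begin{theorem}\label{thm:non}
Let $\alpha\in(0,1)$, $T>0$, $\rho\in(0,\infty)$ and $p\in[0,1]$ with $p>p_\alpha$. There are a function $\phi\in C^\infty(\R^2)$ whose epigraph $C\subset\R^3$ is $\rho$-prox-regular in $\H$, a point $x_0\in C$, and a continuous map $e\colon[0,T]\to\R^3$ with the following property. The problem
\begin{equation}\label{ex}
D^\alpha x(t)\in-N(C;x(t))+(1+\|x(t)\|)^p\,e(t),\qquad x(0)=x_0,
\end{equation}
has exactly one solution on each $[0,T']$ with $T'<T$, and $\|x(t)\|\to\infty$ as $t\uparrow T$. In particular, it has no solution on $[0,T]$.
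\end{theorem}

The perturbation in \eqref{ex} is continuous and globally Lipschitz in the state. The data satisfy every assumption of Section~\ref{s:ass}, including both compactness conditions, and every assumption of the existence theorem in \cite{JNV}. They also satisfy $(\H_{p'})$ for all $p'\ge p$. When $\alpha<1/3$, one may take $p=0$.

\begin{proof}
We first construct a trajectory that blows up at time $1$ on a set with some positive prox-regularity constant, and rescale at the end.

\medskip\noindent\emph{Step 0: Parameters.}
Choose $\gamma$ and $q\ge1$ such that
\begin{equation}\label{par}
\max\{\tfrac12,\alpha\}<\gamma<\tfrac{1+\alpha}2,\qquad\max\bigl\{\alpha p_\alpha,\ 3\gamma-\tfrac{3+\alpha}2\bigr\}+\tfrac\alpha q<\alpha p .
\end{equation}
This is possible. Indeed, as $\gamma\downarrow\max\{1/2,\alpha\}$, the number $3\gamma-(3+\alpha)/2$ tends to $-\alpha/2<0$ if $\alpha\le1/2$, and to $(5\alpha-3)/2<\alpha p_\alpha$ if $\alpha\ge1/2$. The constants implicit in $\lesssim$ and $\asymp$ depend only on $\alpha,\gamma,q$. For $t\in[0,1)$, put
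\[
\tau=1-t,\qquad\sigma=\tau^{-q},\qquad\omega=\sigma/\tau,\qquad r=\sigma^{-\frac{1-\alpha}2},\qquad\eta=r\sigma^{\gamma-\alpha}=\sigma^{\gamma-\frac{1+\alpha}2}.
\]
Thus $\dot\sigma=q\omega$, $r\le\eta\le1$, and $\eta\to0$ as $t\to1$. One may think of $\sigma$ as counting steps, of $r$ as their horizontal length, and of $\eta$ as the slope of the surface. For $0\le t'\le t<1$, a prime denotes evaluation at $t'$, and we write $n=\sigma-\sigma'$. We have
\begin{equation}\label{n}
n/\sigma\le\min\{1,q(t-t')/\tau\},\qquad\text{and}\qquad t-t'\asymp n/\omega\quad\text{if }n\le\sigma/2 .
\end{equation}
Since $\sigma'\ge1$, the inequality $n\le1$ implies $n\le\sigma/2$. As $\gamma>\alpha$, the first part of \eqref{n} shows that, for any function $u$ and fixed $t$,
\begin{equation}\label{rule}
\|u(t)-u(t')\|\le a\,(n/\sigma)^\gamma\ \text{ for all }t'\le t\quad\Longrightarrow\quad\|D_0u(t)\|\lesssim a\tau^{-\alpha},\quad E_u(t)\lesssim a^2\tau^{-\alpha}.
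\end{equation}

\medskip\noindent\emph{Step 1: The horizontal motion and the reference height.}
Let $\Sigma$ satisfy \eqref{snow}, let $\kappa=1-\frac{1-\alpha}{2\gamma}\in(0,1)$, and define
\[
y(t):=\Sigma(\sigma^\kappa).
\]
Since $\kappa\sigma^{\kappa-1}n\le\sigma^\kappa-(\sigma')^\kappa\le\sigma^{\kappa-1}n$,
\begin{equation}\label{y}
\|y-y'\|\asymp rn^\gamma .
\end{equation}
The function $r\omega^\gamma=\sigma^{\kappa\gamma}\tau^{-\gamma}$ is increasing. By \eqref{n}, $y$ is therefore $\gamma$-H\"older on $[0,t]$ with constant $\lesssim r\omega^\gamma$.

The height will be close to $\sigma^\alpha$. Put
\[
Z:=c_0\omega^\alpha=c_0\sigma^{\alpha+\alpha/q},\qquad c_0:=\int_0^\infty\bigl(1-(1+s)^{-q\alpha}\bigr)\mu(s)\,ds\in(0,\infty).
\]
By scaling, $Z=\int_0^\infty(\tau^{-q\alpha}-(\tau+s)^{-q\alpha})\mu(s)\,ds$. Our convention extends $\sigma^\alpha$ by the value $1$ for negative times, so
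\begin{equation}\label{Z}
0\le Z-D^\alpha(\sigma^\alpha)=\int_0^\infty\bigl(1-(1+s)^{-q\alpha}\bigr)\mu(s+t)\,ds\le c_0 .
\end{equation}

\medskip\noindent\emph{Step 2: Prescribed slopes and heights.}
Define
\[
G:=-\frac{D^\alpha y}Z,\qquad\psi:=-\frac{E_y}{2Z},\qquad\bar z:=\sigma^\alpha+\psi .
\]
By \eqref{y} and \eqref{rule} with $a\asymp r\sigma^\gamma$,
\begin{equation}\label{size}
\|G\|\lesssim\eta,\qquad|\psi|\lesssim r^2\sigma^{2\gamma-\alpha}=\eta^2\sigma^\alpha=\sigma^{2\gamma-1}.
\end{equation}
We claim that, whenever $n\le\sigma/2$,
\begin{equation}\label{loc}
\|G-G'\|\lesssim rn^{\gamma-\alpha},\qquad|\psi-\psi'-\langle G',y-y'\rangle|\lesssim r^2n^{2\gamma-\alpha}.
\end{equation}
Indeed, we have the identities
\begin{align*}
G-G'&=-\frac{D^\alpha y(t)-D^\alpha y(t')}{Z'}-\frac{Z-Z'}{Z'}\,G,\\
\psi-\psi'-\langle G',y-y'\rangle&=-\frac{E_y(t)-E_y(t')-2\langle D^\alpha y(t'),y-y'\rangle}{2Z'}-\frac{Z-Z'}{Z'}\,\psi .
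\end{align*}
Here $Z'\asymp\omega^\alpha$ and $(Z-Z')/Z'\lesssim n/\sigma$. The first term of each identity is bounded as required by Lemma~\ref{lem:jet}, with $\Lambda\lesssim r\omega^\gamma$ and $\theta\asymp n/\omega$. For the second terms, use \eqref{size} and $\sigma^a(n/\sigma)\le n^a$, with $a=\gamma-\alpha$ and $a=2\gamma-\alpha$. Both exponents lie in $(0,1)$. This proves \eqref{loc}. We also note that
\begin{equation}\label{rise}
0\le\sigma^\alpha-(\sigma')^\alpha\le\sigma^{\alpha-1}n=r^2n .
\end{equation}

\medskip\noindent\emph{Step 3: Construction of the set.}
We show that, whenever $n\ge1$,
\begin{equation}\label{glob}
\|G-G'\|\lesssim\|y-y'\|,\qquad|\bar z-\bar z'-\langle G',y-y'\rangle|\lesssim\|y-y'\|^2 .
\end{equation}
If $n\le\sigma/2$, this follows from \eqref{y}, \eqref{loc} and \eqref{rise}, because $n\le n^{2\gamma}$. If $n>\sigma/2$, then $\|y-y'\|\asymp R$, where $R:=r\sigma^\gamma\ge1$. In this case, \eqref{size} gives $\|G\|+\|G'\|\lesssim1\le R$ and $|\bar z|+|\bar z'|\lesssim\sigma^\alpha=r^2\sigma\le R^2$, so \eqref{glob} holds again.

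Let $t_j$ be defined by $\sigma(t_j)=j$, for $j=1,2,\dots$. By \eqref{y}, the points $y(t_j)$ are distinct and tend to infinity. The two inequalities \eqref{glob} imply \eqref{whit} for both orders of the indices. Hence there is $\phi\in C^\infty(\R^2)$ with $\|\nabla^2\phi\|\le K_1$, for some $K_1>0$, such that
\[
\phi(y(t_j))=\bar z(t_j),\qquad\nabla\phi(y(t_j))=G(t_j).
\]
Let $C=\operatorname{epi}\phi$. Its normal cone in $\R^3$ at $(a,\phi(a))$ is generated by $(\nabla\phi(a),-1)$, which has norm at least one. For $(b,s)\in C$,
\[
\langle\nabla\phi(a),b-a\rangle-(s-\phi(a))\le\tfrac12K_1\|b-a\|^2 .
\]
Thus $C$ is $K_1^{-1}$-prox-regular in $\R^3$. The same holds in $\H$, where the normal cones are enlarged only by the orthogonal complement of $\R^3$.

\medskip\noindent\emph{Step 4: The vertical motion.}
Set $z(t):=\phi(y(t))$ and $x(t):=(y(t),z(t))\in C$. Given $t$, take $t'=t_j$ with $j=\lfloor\sigma\rfloor$. Then $n<1$ and $\|y-y'\|\lesssim r$. Taylor's formula for $\phi$ at $y'$, together with \eqref{loc} and \eqref{rise}, gives
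\begin{equation}\label{fit}
\|\nabla\phi(y)-G\|\lesssim r,\qquad|z-\bar z|\lesssim r^2,\qquad\text{and hence}\qquad\|\nabla\phi(y)\|\lesssim\eta .
\end{equation}
Put $u=z-\sigma^\alpha$. By \eqref{size} and \eqref{fit}, $|u|\lesssim\eta^2\sigma^\alpha$, so
\begin{equation}\label{blow}
z/\sigma^\alpha\to1\quad\text{as }t\to1 .
\end{equation}
We claim that, for all $t'\le t$,
\[
|u-u'|\lesssim\eta rn^\gamma=\eta^2\sigma^\alpha(n/\sigma)^\gamma .
\]
If $n\le1$, Taylor's formula at $y$ and \eqref{rise} give $|u-u'|\lesssim\eta rn^\gamma+r^2n^{2\gamma}+r^2n$, and we use $r\le\eta$. If $1\le n\le\sigma/2$, then \eqref{loc} and \eqref{fit} give $|u-u'|\lesssim\eta rn^\gamma+r^2n^{2\gamma-\alpha}+r^2$, and we use $r\le rn^{\gamma-\alpha}\le\eta$. If $n>\sigma/2$, then $|u|+|u'|\lesssim\eta^2\sigma^\alpha$, since $\eta^2\sigma^\alpha=\sigma^{2\gamma-1}$ is increasing. This proves the claim.

By \eqref{rule}, $|D^\alpha u|\lesssim\eta^2Z$. Since $\eta^2Z\ge c_0$, it follows from \eqref{Z} that
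\begin{equation}\label{Dz}
|D^\alpha z-Z|\lesssim\eta^2Z .
\end{equation}

\medskip\noindent\emph{Step 5: The force.}
On compact subintervals of $[0,1)$, the curve $x$ is $\gamma$-H\"older, so $D^\alpha x$ is continuous. Define
\[
\lambda:=(D^\alpha z)_+,\qquad\zeta:=\lambda\,(\nabla\phi(y),-1)\in N(C;x),\qquad w:=D^\alpha x+\zeta .
\]
Then $w$ is continuous on $[0,1)$, and $x$ is a regular solution of \eqref{Pw} on each $[0,T']$ with $T'<1$. By \eqref{Dz}, $\lambda=D^\alpha z$ for $t$ near $1$, so the vertical component of $w$ vanishes there. Its horizontal component is
\[
D^\alpha y+\lambda\nabla\phi(y)=Z\bigl(\nabla\phi(y)-G\bigr)+(\lambda-Z)\nabla\phi(y).
\]
By \eqref{fit}, \eqref{Dz} and \eqref{par}, as $t\to1$,
\[
\|w\|\lesssim Z(r+\eta^3)\asymp\sigma^{\alpha p_\alpha+\frac\alpha q}+\sigma^{3\gamma-\frac{3+\alpha}2+\frac\alpha q}=o(\sigma^{\alpha p}).
\]
In view of \eqref{blow}, we have $\|x\|\to\infty$ and $\|w\|=o(\|x\|^p)$.

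Finally, put $a=\rho K_1$ and replace $C$, $x(t)$ and $w(t)$ by $aC$, $ax(t/T)$ and $aT^{-\alpha}w(t/T)$. The inclusion \eqref{Pw} is preserved, the set is now a $\rho$-prox-regular smooth epigraph, and the blow-up time is $T$. Set $x_0=x(0)$, $e(T)=0$, and $e(t)=(1+\|x(t)\|)^{-p}w(t)$ for $t<T$. Then $e$ is continuous on $[0,T]$, and $x$ is a regular solution of \eqref{ex} on each $[0,T']$ with $T'<T$. By Lemma~\ref{lem:uniq}, it is the only solution there. A solution on $[0,T]$ would be bounded and would agree with $x$ on $[0,T)$, which is impossible.
\end{proof}

\section{Existence results}\label{s:ex}

We now show that the range of exponents in Theorem~\ref{thm:non} cannot be enlarged. The dimension of $\H$ is arbitrary here.

\begin{theorem}\label{thm:ex}
Assume $(\H^C)$, $(\H^f)$, $(\H^F)$ and $(\H_p)$. Suppose that $0\le p\le p_\alpha$, or that the sets $C(t)$ are convex and $0\le p\le1$. Assume also one of the following:
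\begin{enumerate}
\item[(a)] the condition $(\H^C_{\rm Comp})$ on the moving sets;
\item[(b)] the condition $(\H^F_{\rm Comp})$ on the perturbation.
\end{enumerate}
Then, for every $x_0\in C(0)$, problem \eqref{P} has a regular solution on $I$.
\end{theorem}

\begin{proof}
\emph{Step 1: Delayed approximations.}
For a given bounded force, every regular solution of \eqref{Pw} can be continued as far as the force is defined. Indeed, Corollary~\ref{cor:bound} bounds all its regular extensions by one constant, so Lemma~\ref{lem:cont} can be applied repeatedly with the same $\delta$. Working on successive intervals of length $1/n$, we obtain a regular solution $x_n$ of \eqref{Pw} with force
\[
w_n(t)=f_1(t,\hat x_n(t))+\int_0^tf_2(t,s,\hat x_n(s))\,ds+g_n(t),
\]
where $\hat x_n(t)=x_n(t-1/n)$ and $g_n$ is a measurable selection of $F(\cdot,\hat x_n(\cdot))$.

Corollary~\ref{cor:bound}, with $c'=(2+T)c$, bounds $v_n:=D^\alpha x_n$ uniformly. Hence the $x_n$ are uniformly bounded and uniformly $\alpha$-H\"older, and $\hat x_n-x_n\to0$ uniformly. Pass to a subsequence along which $v_n$, $w_n$ and $g_n$ converge weakly$^*$ in $L^\infty$ to $v$, $w$ and $g$. Then $x_n(t)\rightharpoonup x(t):=x_0+Jv(t)$ for every $t$.

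\medskip\noindent\emph{Step 2: Strong convergence.}
Under (a), $x_n(t)\to x(t)$ in norm by compactness. Assume (b). Let $z$ be a regular solution of \eqref{Pw} with the force $w$, and set
\[
\varrho(t):=\limsup_n\|x_n(t)-z(t)\|,\qquad\bar\varrho(t):=\sup_{s\le t}\varrho(s).
\]
The reactions are uniformly bounded. By \eqref{hypo} and Lemma~\ref{lem:frac}(ii),
\begin{equation}\label{cmp}
\|x_n-z\|^2\le KJ\|x_n-z\|^2+2J\langle w_n-w,x_n-z\rangle .
\end{equation}
This holds everywhere, since both sides are continuous. Write
\[
\langle w_n-w,x_n-z\rangle=\langle w_n,x_n-x\rangle-\langle w,x_n-x\rangle+\langle w_n-w,x-z\rangle .
\]
After applying $J$, the last two terms tend to zero at every time, by dominated convergence and weak$^*$ convergence respectively.

Let $R\B$ contain all the trajectories. Since $\beta(\{\hat x_n(s)\}_n)\le\varrho(s)$, assumptions $(\H^f)$ and $(\H^F_{\rm Comp})$ give
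\[
\beta(\{w_n(s)\}_n)\le(\ell_R+T\ell_R+k_R)\,\bar\varrho(s)\quad\text{for a.e. }s .
\]
Moreover, $x_n(s)-x(s)\rightharpoonup0$, and so $\limsup_n\|x_n(s)-x(s)\|^2=\varrho(s)^2-\|x(s)-z(s)\|^2\le\varrho(s)^2$. Covering $\{w_n(s)\}_n$ by finitely many balls, we obtain
\[
\limsup_n\,\langle w_n(s),x_n(s)-x(s)\rangle\le\beta(\{w_n(s)\}_n)\,\varrho(s)\le K\bar\varrho(s)^2 .
\]
Fatou's lemma in \eqref{cmp} gives $\varrho^2\le KJ(\bar\varrho^2)$. The right side is nondecreasing, so $\bar\varrho^2\le KJ(\bar\varrho^2)$. Hence $\varrho=0$ by Lemma~\ref{lem:frac}(iv).

\medskip\noindent\emph{Step 3: Passage to the limit.}
In both cases, equicontinuity shows that $x_n$ and $\hat x_n$ converge uniformly to $x$. Therefore $x(t)\in C(t)$ and $w(t)=f_1(t,x(t))+\int_0^tf_2(t,s,x(s))\,ds+g(t)$ a.e. The convergence theorem gives $g(t)\in F(t,x(t))$ and $w(t)-v(t)\in N(C(t);x(t))$ a.e. Thus $x$ is a regular solution of \eqref{P}.
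\end{proof}

\section{Application to bounded forces}\label{s:app}

We now measure how far a unit force can move the point in unit time. Let $R_\alpha(\rho)$ be the supremum of $\|x(t)-x_0\|$ over all fixed $\rho$-prox-regular sets, all initial points, all forces with $\|w\|\le1$, and all regular solutions of \eqref{Pw} on intervals $[0,t]\subset[0,1]$. For the ordinary derivative, the estimate in \cite[Section~4]{JNV} bounds this quantity by $2$ for every $\rho$. For $\alpha<1$, no bound independent of $\rho$ exists.

\begin{proposition}
Let $\dim\H\ge3$.
\begin{enumerate}
\item[(i)] If $1/3<\alpha<1$, then $R_\alpha(\rho)=\rho^{-\frac{1-\alpha}{3\alpha-1}+o(1)}$ as $\rho\to0$.
\item[(ii)] If $\alpha=1/3$, then $R_\alpha(\rho)$ is finite, but grows faster than every power of $1/\rho$ as $\rho\to0$.
\item[(iii)] If $0<\alpha<1/3$, then $R_\alpha(\rho)=\infty$ for all sufficiently small $\rho$.
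\end{enumerate}
\end{proposition}

\begin{proof}
Put $M=\|D^\alpha x\|_{L^\infty}$, so that $\|x-x_0\|\le2M$. By \eqref{est}, $M^2\le K(1+(M/\rho)^{(1-\alpha)/\alpha})$. For $\alpha>1/3$ and $\rho\le1$, this gives $M\le K\rho^{-(1-\alpha)/(3\alpha-1)}$. Finiteness in (ii) follows from Corollary~\ref{cor:bound}.

For the lower bounds, take the example of Theorem~\ref{thm:non} with $T=\rho=1$. If $\alpha<1/3$, choose $p=0$ and divide the set and the trajectory by $1+\|e\|_\infty$. This proves (iii), since $R_\alpha$ is nonincreasing.

If $\alpha\ge1/3$, choose $p\in(p_\alpha,1)$ and stop the trajectory when its norm first reaches a large value $R$. Up to that time, the force is at most $A=(1+\|e\|_\infty)(1+R)^p$. Dividing the set and the trajectory by $A$ gives
\[
R_\alpha(1/A)\ge\frac{R-\|x_0\|}A\ge K^{-1}A^{(1-p)/p}
\]
for all large $A$, with $K$ depending on $\alpha$ and $p$. As $p\downarrow p_\alpha$, the exponent tends to $(1-\alpha)/(3\alpha-1)$ in case (i), and to $\infty$ in case (ii).
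\end{proof}

\section{Conclusions and Future Work}\label{s:con}

Theorems~\ref{thm:non} and~\ref{thm:ex} determine how far the existence theorem of \cite{JNV} extends to a Caputo derivative, within the scale of power growth conditions with moduli bounded in time. In every separable Hilbert space of dimension at least three, and under either compactness condition, an exponent $p\ge0$ guarantees global existence exactly when $p\le(3\alpha-1)/(2\alpha)$.

Three questions remain. The first concerns the plane. Our construction uses two dimensions for the snowflake and one for the height, and we do not know whether linear growth suffices for prox-regular subsets of $\R^2$. The second concerns regularity in time. The force in Theorem~\ref{thm:non} is continuous, and it would be useful to know which modulus of continuity rules out blow-up when $\alpha<1/3$. The third concerns other memory kernels, for which one may look for an integral test that replaces the exponent $p_\alpha$.

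\end{document}
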